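# THE EFFICIENCY OF FILTERED BACKPROJECTION ON CONVEX SUPPORTS IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the idealized Poisson model of planar emission tomography in which the tracer density $f$ is supported on a known convex body $K$ and is bounded above and away from 0 there. For $\phi$ smooth and supported in the interior of $K$, we compare the variance of the filtered-backprojection estimator of $\int\phi f$ with that of the efficient unbiased estimator. We prove that the ratio is bounded uniformly in $\phi$ if and only if the curvature measure of $\partial K$ is doubling and scales, at every point and scale, with an exponent uniformly greater than $1/2$. The ratio is therefore unbounded on every polygon, and on the body $|x_1|^q+|x_2|^q\le1$, $1<q<\infty$, it is bounded exactly when $q>3/2$. It is identically 1 if and only if $K$ is a disk and $f$ is constant. On a disk, its supremum over images with $\sup f/\inf f\le\kappa$ is $(1+\kappa)^2/4\kappa$, and no choice of unbiased linear estimators gives a better uniform guarantee.

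**Key words.** Radon transform, Cramér–Rao bound, Muckenhoupt weights, Convex bodies

**AMS subject classifications.** 44A12, 62G05, 42B20, 52A10, 92C55

## 1. Introduction

In emission tomography (ET), a linear functional $\Phi(f)\equiv\int\phi f\,dx$ of the tracer density is commonly estimated by applying it to the filtered-backprojection (FB) reconstruction. Kuruc [8] constructed the efficient estimator for images on the unit disk and gave examples in which it has a smaller variance than the FB estimator. The efficient estimator uses the fact that the tracer is confined to the disk, and the FB algorithm does not. We ask how much this knowledge can be worth, and how the answer depends on the shape of the support.

Let $E(K,f)$ be the supremum over $\phi$ of the ratio of the two variances, for a convex support $K$ and an image $f$ bounded above and away from 0 on $K$. There are three main results.

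1. $E(K,f)$ is finite if and only if the angle $\mu_p(r)$ through which $\partial K$ turns within arc length $r$ of $p$ satisfies
$$A^{-1}(r/r')^{\beta}\le \mu_p(r)/\mu_p(r')\le A\,(r/r')^{\alpha}\qquad(p\in\partial K,\ r\le r')$$
for some constants $A$, $\beta$, and $\alpha>1/2$ (theorem 5.5).
2. $E(K,f)=1$ if and only if $K$ is a disk and $f$ is constant (theorem 6.3).
3. On a disk, the largest value of $E$ at image contrast $\kappa$ is $(1+\kappa)^2/4\kappa$. For this criterion, FB is minimax among unbiased linear estimators (theorem 6.4).

### 1.1. Mathematical Model

Let $K\subset\mathbb R^2$ be compact and convex, with nonempty interior $\Omega$. Let $\mathcal P$ be the set of measurable functions that vanish off $K$ and are bounded above and away from 0 on $K$. The indicator function of $K$ is written $\mathbf 1$.

Put $\vec\theta\equiv(\cos\theta,\sin\theta)$ and $\vec\theta^\perp\equiv(-\sin\theta,\cos\theta)$. The line $x\cdot\vec\theta=s$ has coordinates $(\theta,s)$, and lines are integrated against $dl\equiv\pi^{-1}ds\,d\theta$, $0\le\theta<\pi$. The lines meeting $\Omega$ form an open set $C$, described by $s\in I_\theta\equiv(s_-(\theta),s_+(\theta))$. The Radon transform $Rf(l)$ is the integral of $f$ over $l$. Its adjoint is the backprojection
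$$R^*\psi(x)\equiv\pi^{-1}\int_0^\pi\psi(\theta,x\cdot\vec\theta)\,d\theta .$$

We observe a Poisson process $\{l_i\}$ on $C$ with intensity $nRf\,dl$. The exposure $n$ is known and $f\in\mathcal P$ is unknown. The model with a fixed number of counts, used in [8], is treated in remark 6.5.

### 1.2. Linear Functionals

Unless otherwise stated, $\phi$ is a real function in $C_c^\infty(\Omega)$, extended by 0. Let
$$Hu(s)\equiv\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(t)}{s-t}\,dt$$
be the Hilbert transform. On functions of lines it acts in the $s$ variable. Define $F\phi\equiv\frac12\partial_sHR\phi$. The inversion formula [11, thm. II.2.1] states that $R^*F\phi=\phi$ for every Schwartz function $\phi$. The FB estimator of $\Phi(f)$ is $n^{-1}\sum_iF\phi(l_i)$.

### 1.3. Statistical Framework

Write $\|\psi\|_f^2\equiv\int_C\psi^2Rf\,dl$. The linear estimator $n^{-1}\sum_i\psi(l_i)$ generated by $\psi\in L^2(C,Rf)$ has mean $\int\psi Rf\,dl$ and variance $n^{-1}\|\psi\|_f^2$. For $h\in L^\infty(K)$, the Fisher information of the family $f+th$ at $t=0$ is $n\int_C(Rh)^2/Rf\,dl$. Define
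$$V(\phi,f)\equiv\|F\phi\|_f^2,\qquad V_*(\phi,f)\equiv\sup_{0\ne h\in L^\infty(K)}\frac{(\int\phi h\,dx)^2}{\int_C(Rh)^2/Rf\,dl}.\tag{1.1}$$
Thus $V/n$ is the variance of the FB estimator, and $V_*/n$ is the Cramér–Rao lower bound for unbiased estimators. This bound is attained (proposition 2.2). The *inefficiency* of FB is
$$E(K,f)\equiv\sup_{0\ne\phi\in C_c^\infty(\Omega)}\frac{V(\phi,f)}{V_*(\phi,f)}\in[1,\infty].$$

### 1.4. Relation to Previous Work

Tretiak [13] and Hanson [5] compared FB with Cramér–Rao bounds for particular estimation tasks in x-ray tomography. Bickel and Ritov [2] studied linear functionals in ET. The closest work is [8], from which we take the description of the efficient estimator. It proves that FB is efficient for radial $\phi$ at the uniform density on the disk, and gives numerical examples of inefficiency. In deconvolution, support constraints have been found to reduce noise mainly near the edge of the support [16]. We know of no earlier criterion for FB to be within a constant factor of efficient.

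Pestov and Uhlmann [12] described the range of the ray transform by Hilbert transforms over the fans of lines through boundary points. Lemma 4.2 is an elementary identity of the same kind. On the disk, Monard [9] diagonalized these operators and noted that his inversion formulas incorporate an orthogonal projection onto the range. Proposition 6.1 is the parallel-beam counterpart of that observation, and we do not claim it as new. The mapping theory surveyed in [10] concerns smooth boundaries of positive curvature. Here we assume only convexity.

The constant $(1+\kappa)^2/4\kappa$ is the Kantorovich constant, long known to bound the inefficiency of ordinary least squares [15]. What we add is that it is attained by actual images and is minimax. The last step of theorem 6.3 is related to the characterization of ellipsoids by the Hilbert transforms of their section functions [1]. Our analytic tools are the weighted inequalities that grew out of the prediction problem of Helson and Szegő [6] [7] [3].

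### 1.5. Outline of Paper

In §2, we recall the efficient estimator and attach a weight on $\mathbb R$ to each regular boundary point. These weights give a lower bound on $E$ in §3 and an upper bound in §4. In §5, we translate the bounds into geometry. The disk is treated in §6, and §7 contains concluding remarks.

## 2. Efficient Estimators and Boundary Weights

**DEFINITION 2.1.** We say that $\psi\in L^2(C,Rf)$ is *unbiased for* $\phi$ if $\int_C\psi Rh\,dl=\int_K\phi h\,dx$ for all $h\in L^\infty(K)$. Since $\mathcal P$ spans $L^\infty(K)$, this says that $\psi$ generates an unbiased estimator. Let $\mathcal M_f$ be the closure of $\{Rh/Rf:h\in L^\infty(K)\}$ in $L^2(C,Rf)$.

**PROPOSITION 2.2** (cf. [8, thms. 3.24, 4.2]). *If $\psi$ is unbiased for $\phi$, then so is its orthogonal projection $\psi_f$ onto $\mathcal M_f$, and $V_*(\phi,f)=\|\psi_f\|_f^2$. In particular, $V_*(\phi,f)\le\|\psi\|_f^2$, with equality if and only if $\psi\in\mathcal M_f$.*

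*Proof.* We have $\int\phi h=\langle\psi,Rh/Rf\rangle_f=\langle\psi_f,Rh/Rf\rangle_f$, and the denominator in (1.1) is $\|Rh/Rf\|_f^2$. □

**REMARK 2.3.** Both $V$ and $V_*$ are increasing and homogeneous of degree 1 in $f$. Hence, for $f\in\mathcal P$, $E(K,f)$ is finite if and only if $E(K,\mathbf 1)$ is finite.

**DEFINITION 2.4.** A point $p\in\partial K$ is *regular* if $K$ has only one supporting line at $p$. All but countably many boundary points are regular. *Adapted coordinates* at a regular point are obtained by a translation and a rotation that put $p$ at 0 and $K$ in $\{x_2\ge0\}$. In these coordinates, let $l_p(y)$ be the line through $p$ perpendicular to $(1,y)$. With $\langle y\rangle\equiv\sqrt{1+y^2}$, define
$$m_{p,f}(y)\equiv\langle y\rangle\,Rf(l_p(y)),\qquad m_p\equiv m_{p,\mathbf 1}\qquad(y\in\mathbb R).$$

**REMARK 2.5.** We call $l_p(y)\cap K$ a *chord at* $p$. Let $\ell$ be its length, and let $\sigma=1/\langle y\rangle$ be the sine of its angle with the tangent. Then $m_p(y)=\ell/\sigma$ is the diameter of the circle that is tangent to $\partial K$ at $p$ and passes through the other end of the chord. For the unit disk, $m_p\equiv2$.

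**DEFINITION 2.6.** The Muckenhoupt constant of a positive weight $w$ on an interval $I$ is
$$[w]_I\equiv\sup_{J\subset I}|J|^{-2}\int_Jw\int_Jw^{-1},$$
where $J$ ranges over bounded intervals. We write $[w]$ for $[w]_{\mathbb R}$. Note that $[w]_I=[1/w]_I$.

We use the convention $\hat a(\xi)\equiv\int e^{-ix\cdot\xi}a(x)\,dx$. The constants implicit in $\lesssim$ and $\asymp$ never depend on the boundary point, direction, or chord under consideration.

## 3. A Lower Bound from the Boundary

Changing $\phi$ outside $K$ leaves $\Phi$ unchanged but changes $F\phi$. We shall use this freedom for functions concentrated near a boundary point.

Throughout this section, $p$ is a regular point, the coordinates are adapted to $p$, and $m\equiv m_{p,f}$. We assume that $s\mapsto Rf(\theta,s)$ is continuous at $s=0$ for almost every $\theta$. This holds for $f=\mathbf 1$, because $R\mathbf 1(\theta,\cdot)$ is concave on $I_\theta$. Since $Rf$ is bounded, $m(y)\lesssim\langle y\rangle$.

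**LEMMA 3.1.** *Suppose $V(\phi,f)\le MV_*(\phi,f)$ for all $\phi\in C_c^\infty(\Omega)$. Then*
$$\int|\hat a|^2m\,dy\le M\int|\hat a+\hat b|^2m\,dy\tag{3.1}$$
*for all complex $a\in C_c^\infty(0,\infty)$ and $b\in C_c^\infty(-\infty,0)$. If $a$ is real, the hypothesis is needed only for those $\phi$ that are even or odd in $x_1$.*

*Proof.* For $\phi\in C_c^\infty(\mathbb R^2)$, put $\phi_\epsilon(x)\equiv\phi(x/\epsilon)$. Then $F\phi_\epsilon(\theta,s)=F\phi(\theta,s/\epsilon)$. Dominated convergence gives
$$\lim_{\epsilon\to0}\epsilon^{-1}\|F\phi_\epsilon\|_f^2=Q(\phi)\equiv\frac1\pi\int_0^\pi Rf(\theta,0)\int|F\phi(\theta,s)|^2\,ds\,d\theta .$$
The Fourier transform of $F\phi(\theta,\cdot)$ is $\frac12|\zeta|\hat\phi(\zeta\vec\theta)$. By Plancherel's theorem,
$$Q(\phi)=\frac1{8\pi^2}\int_{\mathbb R^2}|\xi_1|\,m(\xi_2/\xi_1)\,|\hat\phi(\xi)|^2\,d\xi .\tag{3.2}$$

Let $\phi$ and $\varphi$ be real test functions supported in $\{x_2>0\}$ and $\{x_2<0\}$, respectively. Since $p$ is regular, the sets $\epsilon^{-1}\Omega$ increase to $\{x_2>0\}$ as $\epsilon\downarrow0$. Hence $\phi_\epsilon\in C_c^\infty(\Omega)$ for small $\epsilon$. Since $\varphi_\epsilon$ vanishes on $K$, the function $F(\phi_\epsilon+\varphi_\epsilon)$ is unbiased for $\phi_\epsilon$. The hypothesis and proposition 2.2 give $\|F\phi_\epsilon\|_f^2\le M\|F(\phi_\epsilon+\varphi_\epsilon)\|_f^2$, and so
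$$Q(\phi)\le MQ(\phi+\varphi).\tag{3.3}$$
This extends to complex functions, because $Q(\phi)=Q(\operatorname{Re}\phi)+Q(\operatorname{Im}\phi)$.

Fix a real, even, nonzero $\chi\in C_c^\infty(\mathbb R)$, and take
$$\phi(x)=\chi(\delta x_1)e^{ix_1}a(x_2),\qquad\varphi(x)=\chi(\delta x_1)e^{ix_1}b(x_2).$$
By (3.2), $8\pi^2\delta\,Q(\phi)=\int|\hat\chi(t)|^2q(1+\delta t)\,dt$, where
$$q(\xi_1)\equiv\int|\xi_1|\,m(\xi_2/\xi_1)|\hat a(\xi_2)|^2d\xi_2=\xi_1^2\int m(y)|\hat a(\xi_1y)|^2dy .$$
The first expression shows that $q(\xi_1)\lesssim\langle\xi_1\rangle$. The second shows that $q$ is continuous at 1. Therefore
$$\lim_{\delta\to0}8\pi^2\delta\,Q(\phi)=\|\hat\chi\|_{L^2}^2\int|\hat a|^2m\,dy .$$
The same holds with $\phi+\varphi$ and $a+b$ in place of $\phi$ and $a$, so (3.3) gives (3.1).

If $a$ is real, then $\operatorname{Re}\phi$ is even and $\operatorname{Im}\phi$ is odd in $x_1$. This proves the last assertion. □

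**PROPOSITION 3.2.** *Define $P$ on $L^2(\mathbb R)$ by $P\hat a\equiv(1_{(0,\infty)}a)^\wedge$, so that $P=\frac12(\mathrm{Id}-iH)$. If $E(K,f)<\infty$, then*
$$\int|Pu|^2m\,dy\le E(K,f)\int|u|^2m\,dy\qquad(u\in L^2(\mathbb R)).$$
*Consequently, $[m]$ is bounded by a constant that depends only on $E(K,f)$.*

*Proof.* The functions $\hat a+\hat b$ of lemma 3.1 are dense in $L^2(\langle y\rangle dy)$. Indeed, an element of $L^2(dy/\langle y\rangle)$ that annihilates them is the Fourier transform of a distribution supported at 0. It is thus a polynomial, and the only polynomial in that space is 0.

Since $m\lesssim\langle y\rangle$, these functions are also dense in $L^2((1+m)dy)$. We may assume that $u$ lies in this space. Choose such functions $u_k$ converging to $u$ in it. Then $Pu_k\to Pu$ in $L^2(\mathbb R)$, and almost everywhere along a subsequence. Now apply (3.1) and Fatou's lemma. The last assertion follows from theorem A.1(a). □

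**COROLLARY 3.3.** *Suppose $0\le\lambda<1$ and $m(y)/|y|^\lambda\to c_\pm\in(0,\infty)$ as $y\to\pm\infty$. Then*
$$E(K,f)\ge\frac{(c_++c_-)^2}{4c_+c_-\cos^2(\pi\lambda/2)} .$$

*Proof.* We use the test functions customary for power weights (cf. [4]). Let $2\gamma=1+\lambda+\epsilon$ with $\epsilon>0$. The function $u(y)\equiv(1+iy)^{-\gamma}$ is the Fourier transform of the real function $a(t)=t^{\gamma-1}e^{-t}/\Gamma(\gamma)$ in $L^2(0,\infty)$. Its conjugate $\bar u$ is the transform of $a(-t)$. Hence $P(u+c\bar u)=u$ for all $c\in\mathbb C$. As $\epsilon\to0$,
$$\epsilon\int|u|^2m\to c_++c_-,\qquad\epsilon\int u^2m\to c_+e^{-i\pi(1+\lambda)/2}+c_-e^{i\pi(1+\lambda)/2}.$$
It follows that
$$\min_c\frac{\int|u+c\bar u|^2m}{\int|u|^2m}=1-\frac{|\int u^2m|^2}{(\int|u|^2m)^2}\longrightarrow\frac{4c_+c_-\cos^2(\pi\lambda/2)}{(c_++c_-)^2}.$$
Now apply proposition 3.2. □

## 4. An Upper Bound by Reprojection

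To bound $E$ from above, we reconstruct an arbitrary sinogram by FB, restrict the result to $K$, and take its Radon transform. This operation factors into one-dimensional Hilbert transforms. In this section and the next, $v\equiv R\mathbf 1$ and $v_\theta\equiv v(\theta,\cdot)$.

**DEFINITION 4.1.** For $g\in C_c^\infty(C)$, put $u\equiv Hg$ and $Bg\equiv\frac12R^*\partial_su$. Both functions are smooth. We let $\theta$ take all real values, with $g(\theta+\pi,-s)=g(\theta,s)$. For $x\in\mathbb R^2$, the function $u_x(\theta)\equiv u(\theta,x\cdot\vec\theta)$ then satisfies $u_x(\theta+\pi)=-u_x(\theta)$. For smooth functions $z$ with this symmetry, define
$$Gz(\theta)\equiv\frac1\pi\,\mathrm{p.v.}\!\int\frac{z(\theta')}{\sin(\theta-\theta')}\,d\theta',$$
where the integral is over $\mathbb R/\pi\mathbb Z$.

**LEMMA 4.2.** *Suppose the line $(\theta,s)\in C$, traversed in the direction $\vec\theta^\perp$, enters $K$ at $p$ and leaves at $q$. Then*
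$$R(\mathbf 1Bg)(\theta,s)=\tfrac12\,[Gu_p(\theta)-Gu_q(\theta)].$$

*Proof.* Along $x(t)=s\vec\theta+t\vec\theta^\perp$, we have
$$\frac d{dt}u_{x(t)}(\theta')=\sin(\theta'-\theta)\,(\partial_su)(\theta',x(t)\cdot\vec{\theta'}).$$
Integrating first in $t$ gives
$$R(\mathbf 1Bg)(\theta,s)=\frac1{2\pi}\int_0^\pi\frac{u_q(\theta')-u_p(\theta')}{\sin(\theta'-\theta)}\,d\theta' .$$
Split this integral into two principal values. □

**PROPOSITION 4.3.** *Suppose $[m_p]\le A$ for all regular $p$ and $[v_\theta]_{I_\theta}\le A$ for all $\theta$. Then $E(K,\mathbf 1)$ is bounded by a constant that depends only on $A$.*

*Proof.* Let $dp$ be arc length on $\partial K$ and $\dot p$ the unit tangent. Put
$$\omega_p(\theta)\equiv|\dot p\cdot\vec\theta|\big/v(\theta,p\cdot\vec\theta).$$
Each line in $C$ meets $\partial K$ twice. For fixed $\theta$, the area formula for the Lipschitz map $p\mapsto p\cdot\vec\theta$ gives, for any measurable $k\ge0$,
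$$\int_C\sum_{p\in l\cap\partial K}k(p,\theta)\,\frac{dl}{v(l)}=\frac1\pi\int_{\partial K}\int_0^\pi k(p,\theta)\,\omega_p(\theta)\,d\theta\,dp .\tag{4.1}$$

In coordinates adapted to a regular point $p$, set $y=\tan\theta$ for $|\theta|<\pi/2$, and $Z(y)\equiv z(\theta)/\langle y\rangle$. We have $d\theta=dy/\langle y\rangle^2$ and $\sin(\theta-\theta')=(y-y')/(\langle y\rangle\langle y'\rangle)$. Hence
$$\int|z|^2\omega_p\,d\theta=\int|Z|^2\frac{dy}{m_p},\qquad\frac{Gz(\theta)}{\langle y\rangle}=HZ(y).$$
By theorem A.1(a), $\int|Gz|^2\omega_p\,d\theta\le M_1\int|z|^2\omega_p\,d\theta$, where $M_1$ depends only on $A$.

Let $g\in C_c^\infty(C)$ and $h\equiv\mathbf 1Bg\in L^\infty(K)$. By lemma 4.2, $(Rh)^2\le\frac12(|Gu_p|^2+|Gu_q|^2)$. Applying (4.1) twice, we get
$$\int_C\frac{(Rh)^2}v\,dl\le\frac{M_1}{2\pi}\int_{\partial K}\int_0^\pi|u_p|^2\omega_p\,d\theta\,dp=M_1\int_C\frac{(Hg)^2}v\,dl .$$
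Extend $1/v_\theta$ from $I_\theta$ to $\mathbb R$ by repeated reflection. The extension has Muckenhoupt constant at most $9A$. Theorem A.1(a), applied for each $\theta$, bounds the last integral by $M_2\int_Cg^2/v\,dl$, where $M_2$ depends only on $A$.

The operator $\partial_sH$ is symmetric and $\phi$ is supported in $K$, so $\int gF\phi\,dl=\int\phi Bg\,dx=\int\phi h\,dx$. By (1.1),
$$\Big(\int_CgF\phi\,dl\Big)^2\le V_*(\phi,\mathbf 1)\int_C\frac{(Rh)^2}v\,dl\le M_1M_2V_*(\phi,\mathbf 1)\int_C\frac{g^2}v\,dl .$$
Since $C_c^\infty(C)$ is dense in $L^2(C,1/v)$, it follows that $V(\phi,\mathbf 1)\le M_1M_2V_*(\phi,\mathbf 1)$. □

## 5. Supports with Bounded Inefficiency

Propositions 3.2 and 4.3 differ only in the condition on $v_\theta$. We now determine the geometric meaning of the condition on $m_p$ and show that it implies the condition on $v_\theta$.

**DEFINITION 5.1.** Let $L$ be the length of $\partial K$. The curvature measure $\mu$ assigns to an arc of $\partial K$ the angle through which the tangent turns along it. For $0<r\le L/2$, let $\mu_p(r)$ be the measure of the closed arc of length $2r$ centered at $p$. We say that $K$ satisfies the *curvature condition* if there are constants $A$, $\beta<\infty$, and $\alpha>1/2$ such that
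$$A^{-1}(r/r')^\beta\mu_p(r')\le\mu_p(r)\le A\,(r/r')^\alpha\mu_p(r')\tag{5.1}$$
for all $p\in\partial K$ and $0<r\le r'\le L/2$. The first inequality says that $\mu$ is doubling.

### 5.1. From Weights to Chords

**LEMMA 5.2.** *The constants $[m_p]$ are bounded over regular $p$ if and only if there are constants $\lambda\in(0,1)$ and $A$ such that*
$$\left|\log\frac{m_p(y_1)}{m_p(y_2)}\right|\le\lambda\left|\log\frac{\langle y_1\rangle}{\langle y_2\rangle}\right|+A\tag{5.2}$$
*for all regular $p$ and all $y_1,y_2\in\mathbb R$.*

*Proof.* Assume (5.2). Let $J$ be a compact interval, and let $Y=\langle y_0\rangle$ be the maximum of $\langle y\rangle$ on $J$. Then
$$m_p(y)^{\pm1}\lesssim m_p(y_0)^{\pm1}(Y/\langle y\rangle)^\lambda\qquad(y\in J).$$
If $|J|\le Y/2$, the last factor is at most 2. Otherwise, since $J\subset[-Y,Y]$, its mean over $J$ is at most $4/(1-\lambda)$. Hence $[m_p]\lesssim1$.

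Conversely, assume $[m_p]\lesssim1$. In adapted coordinates, define
$$N(y)\equiv\inf\{t>0:(-y,1)\in tK\}=\langle y\rangle^2/m_p(y).$$
This function is convex, and $N\ge1/\Delta$, where $\Delta$ is the diameter of $K$. Fix a disk of radius $\rho$ in $K$. Its diameter parallel to the tangent at $p$ lies at a height between $\rho$ and $\Delta$. The lines $l_p(y)$ meeting that segment correspond to an interval $I_*$ satisfying
$$I_*\subset[-\Delta/\rho,\Delta/\rho],\qquad|I_*|\ge2\rho/\Delta,\qquad N\le1/\rho\ \text{ on }I_* .$$
In particular, $m_p\asymp1$ on $I_*$.

We claim that for each $y$ there are intervals $J^+(y)$ and $J^-(y)$, of length $\gtrsim\langle y\rangle$ and contained in $\{|y'|\lesssim\langle y\rangle\}$, such that
$$m_p\gtrsim m_p(y)\ \text{ on }J^+(y),\qquad m_p\lesssim m_p(y)\ \text{ on }J^-(y).$$
By convexity, $N\ge N(y)$ on at least one side of $y$. Let $J^-(y)$ be the interval of length $\langle y\rangle$ adjacent to $y$ on that side. There $m_p\le4m_p(y)$. If $|y|\le2\Delta/\rho$, then $m_p(y)\lesssim1$, and we take $J^+(y)=I_*$. Otherwise, let $J^+(y)$ be the interval between $y/2$ and $y$. It lies between $I_*$ and $y$, so $N\le\max(1/\rho,N(y))\lesssim N(y)$ on it. Also $\langle y'\rangle\ge\langle y\rangle/2$ on it. This proves the claim.

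By theorem A.1(b), there is an $\eta>0$ with $[m_p^{1+\eta}]\lesssim1$. Let $Y=\max(\langle y_1\rangle,\langle y_2\rangle)$, and take an interval $J$ of length $\lesssim Y$ that contains $J^+(y_1)$ and $J^-(y_2)$. Then
$$\langle y_1\rangle\langle y_2\rangle\left(\frac{m_p(y_1)}{m_p(y_2)}\right)^{1+\eta}\lesssim\int_Jm_p^{1+\eta}\int_Jm_p^{-1-\eta}\lesssim Y^2 .$$
The same holds with $y_1$ and $y_2$ interchanged. This gives (5.2) with $\lambda=1/(1+\eta)$. □

### 5.2. From Chords to Curvature

**LEMMA 5.3.** *Conditions (5.1) and (5.2) are equivalent.*

*Proof.* In the notation of remark 2.5, (5.2) says that any two chords at the same regular point satisfy
$$|\log(\ell_1/\ell_2)-\log(\sigma_1/\sigma_2)|\le\lambda|\log(\sigma_1/\sigma_2)|+A.\tag{5.3}$$

We first show that either condition forces $\partial K$ to be $C^1$ and strictly convex. Under (5.1), $r^\beta\lesssim\mu_p(r)\lesssim r^\alpha$, which excludes segments and corners. Under (5.3), comparison with a chord from $I_*$ gives
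$$\sigma^{1+\lambda}\lesssim\ell\lesssim\sigma^{1-\lambda}$$
for every chord at a regular point. At the midpoint of a boundary segment, $\ell$ stays away from 0 as $\sigma\to0$. This contradicts the upper bound. Now suppose there is a corner with exterior angle $\omega$. Take regular points approaching it from one side, and join each to the boundary point at the same distance from the corner on the other side. Then $\ell\to0$ and $\sigma\to\sin(\omega/2)>0$. This contradicts the lower bound.

We may therefore choose $r_0\le L/8$ so that every arc of length $2r_0$ has measure at most $\pi/4$. We next show that, under either condition,
$$\ell\asymp r,\qquad\sigma\asymp\mu_p(r)\tag{5.4}$$
for every chord at $p$, where $r\le L/2$ is the distance along $\partial K$ between its ends. For $r\ge r_0$, all four quantities are comparable to 1, by compactness and strict convexity.

For $r\le2r_0$, let $\tau_\pm(r)$ be the measures of the two arcs of length $r$ starting at $p$. Thus $\mu_p=\tau_++\tau_-$. In adapted coordinates, these arcs end at
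$$\Big(\pm\int_0^r\cos\tau_\pm(t)\,dt,\ \int_0^r\sin\tau_\pm(t)\,dt\Big).\tag{5.5}$$
The corresponding chords therefore have $\ell\asymp r$, and their sines satisfy
$$\tau_\pm(r/2)\lesssim\sigma_\pm(r)\lesssim\tau_\pm(r)\le\mu_p(r).\tag{5.6}$$

It remains to show that $\mu_p(r)\lesssim\sigma_\pm(r)$ for $r\le r_0$. Under (5.1), let $p'$ be the point at arc distance $r/4$ from $p$ on the relevant side. Then
$$\tau_\pm(r/2)=\mu_{p'}(r/4)\gtrsim\mu_{p'}(2r)\ge\mu_p(r).$$
Under (5.3), we have $(1-\lambda)|\log(\sigma_1/\sigma_2)|\le|\log(\ell_1/\ell_2)|+A$. Chords at $p$ of comparable length thus have comparable sines, and (5.6) gives
$$\mu_p(r)\lesssim\sigma_+(2r)+\sigma_-(2r)\lesssim\sigma_\pm(r).$$
This proves (5.4).

Finally, for $r\le r'$, put $X=\log(r'/r)\ge0$ and $Y=\log(\mu_p(r')/\mu_p(r))\ge0$. Given (5.4), condition (5.3) is equivalent to
$$(1-\lambda)Y-O(1)\le X\le(1+\lambda)Y+O(1),$$
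and condition (5.1) is equivalent to
$$\beta^{-1}Y-O(1)\le X\le\alpha^{-1}Y+O(1).$$
The first holds for some $\lambda<1$ if and only if the second holds for some $\beta<\infty$ and $\alpha>1/2$. □

**LEMMA 5.4.** *If $K$ satisfies the curvature condition, then $[v_\theta]_{I_\theta}$ is bounded uniformly in $\theta$.*

*Proof.* Let $p$ be the point where the line $(\theta,s_-(\theta))$ touches $K$, and write $w(d)\equiv v_\theta(s_-+d)$. We claim that
$$w(d)\gtrsim(d/d')^{2/3}\,w(d')\qquad(0<d\le d'<|I_\theta|).\tag{5.7}$$

By (5.4), there is a $d_0>0$, independent of $\theta$, with the following property. For $d\le d_0$, the line at depth $d$ meets $\partial K$ at arc distances $r_\pm\le r_0$ on the two sides of $p$. Put $r=\max(r_+,r_-)$, which increases with $d$. By (5.5), $w(d)\asymp r$. By (5.4), $d=\ell\sigma\asymp r\mu_p(r)$. For $d\le d'\le d_0$, condition (5.1) now gives
$$d/d'\lesssim(r/r')^{1+\alpha}\le(r/r')^{3/2},$$
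which is (5.7).

For $d\ge d_0$, concavity gives $w(d)\ge(d/d')w(d')\ge(d_0/\Delta)w(d')$, which again implies (5.7). The case $d<d_0<d'$ follows by combining the two cases. This proves the claim. The same estimate holds at the other end of $I_\theta$.

Let $J\subset I_\theta$ be an interval with midpoint $s_0$. By concavity, the mean of $v_\theta$ over $J$ is at most $v_\theta(s_0)$. By (5.7) and its mirror image,
$$v_\theta(s)\gtrsim v_\theta(s_0)\big(\operatorname{dist}(s,\partial J)/|J|\big)^{2/3}\qquad(s\in J).$$
The mean of $1/v_\theta$ over $J$ is therefore $\lesssim1/v_\theta(s_0)$. □

### 5.3. The Characterization

**THEOREM 5.5.** *Let $K\subset\mathbb R^2$ be a convex body and let $f\in\mathcal P$. The following are equivalent.*

*(a) $E(K,f)<\infty$.*

*(b) The constants $[m_p]$ are bounded over the regular points $p\in\partial K$.*

*(c) $K$ satisfies the curvature condition (5.1).*

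*Proof.* By remark 2.3, we may take $f=\mathbf 1$. Proposition 3.2 shows that (a) implies (b). Lemmas 5.2 and 5.3 show that (b) and (c) are equivalent. Together they imply (a), by lemma 5.4 and proposition 4.3. □

**EXAMPLE 5.6.** If $\partial K$ is $C^2$ with positive curvature, then $\mu_p(r)\asymp r$ and $E$ is finite. If $\partial K$ has a corner or contains a segment, then $E=\infty$. If $\partial K$ is smooth and its curvature vanishes to infinite order at some point, then $\mu$ is not doubling, and again $E=\infty$.

**EXAMPLE 5.7.** Let $K_q\equiv\{|x_1|^q+|x_2|^q\le1\}$, with $1<q<\infty$. The curvature at $p$ is comparable to $t^{q-2}$, where $t$ is the arc distance from $p$ to the nearest boundary point on a coordinate axis. Hence $\mu_p(r)\asymp r(r+t)^{q-2}$. The best exponents in (5.1) are $\alpha=\min(1,q-1)$ and $\beta=\max(1,q-1)$, so
$$E(K_q,f)<\infty\iff q>3/2 .$$

At a boundary point on an axis, $\partial K_q$ has the form $x_2\sim|x_1|^q/q$ in adapted coordinates. This gives $m_p(y)\sim c\,|y|^{(q-2)/(q-1)}$ as $|y|\to\infty$. For $q\ge2$, corollary 3.3 yields
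$$E(K_q,\mathbf 1)\ge\csc^2\frac{\pi}{2(q-1)} .$$
For a uniform tracer on $x_1^4+x_2^4\le1$, the inefficiency of FB is thus finite but at least 4.

## 6. The Disk

Let $D$ be the unit disk, and let $U_j$ be the Chebyshev polynomials of the second kind. For $K=D$, we use one consequence of the singular value decomposition of $R$ [8, prop. 5.5]. The space $\mathcal M_{\mathbf 1}$ contains $k(\theta)U_j(s)$ whenever $k$ is a real trigonometric polynomial with frequencies in $\{-j,-j+2,\dots,j\}$.

### 6.1. Exact Efficiency

**PROPOSITION 6.1.** *Let $K=D$ and $\phi\in C^\infty(\mathbb R^2)$. The restriction of $F(\mathbf 1\phi)$ to $C$ is bounded, is unbiased for $\phi$, and lies in $\mathcal M_{\mathbf 1}$. In particular, $E(D,\mathbf 1)=1$.*

*Proof.* For $|s|\le1$, we have $R(\mathbf 1\phi)=\sqrt{1-s^2}\,k(\theta,s)$, where
$$k(\theta,s)\equiv\int_{-1}^1\phi\big(s\vec\theta+t\sqrt{1-s^2}\,\vec\theta^\perp\big)\,dt .$$
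The integral is even in $\sqrt{1-s^2}$, so $k$ is smooth up to $s=\pm1$. Hence $k=\sum_jk_j(\theta)U_j(s)$, with coefficients that decrease rapidly, uniformly in $\theta$. They are given by
$$k_j(\theta)=\frac2\pi\int_D\phi(x)U_j(x\cdot\vec\theta)\,dx,$$
so $k_j$ has frequencies in $\{-j,-j+2,\dots,j\}$. By (A.1), $F(\mathbf 1\phi)=\frac12\sum_j(j+1)k_jU_j$ on $C$. The series converges uniformly, and its sum lies in $\mathcal M_{\mathbf 1}$.

For $h\in C_c^\infty(\Omega)$, we have $\int F(\mathbf 1\phi)Rh\,dl=\int R(\mathbf 1\phi)Fh\,dl=\int\phi h\,dx$. Thus $F(\mathbf 1\phi)$ backprojects to $\phi$ on $\Omega$ and is unbiased. The last assertion follows from proposition 2.2. □

**REMARK 6.2.** In [8, ex. 6.7], the FB estimator of a Gaussian functional centered on $\partial D$ has an excess variance of over 30% at the uniform density. That estimator filters the whole Gaussian. By proposition 6.1, the excess disappears if the Gaussian is first truncated to $D$.

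**THEOREM 6.3.** *Let $K$ be a convex body and let $f\in\mathcal P$. Then $E(K,f)=1$ if and only if $K$ is a disk and $f$ is constant almost everywhere on $K$.*

*Proof.* Sufficiency follows from proposition 6.1 by translation and scaling.

Suppose $E(K,f)=1$. By proposition 2.2, $F\phi\in\mathcal M_f$ for every $\phi\in C_c^\infty(\Omega)$. The integral $\int Rh(\theta,s)\,ds$ does not depend on $\theta$. Every bounded function of $\theta$ alone with mean 0 is therefore orthogonal to $\mathcal M_f$. It follows that the continuous function $\theta\mapsto\int F\phi\,Rf\,ds$ is constant. Its mean is $\int\phi f$, so
$$\int F\phi(\theta,s)\,Rf(\theta,s)\,ds=\int\phi f\,dx\qquad\text{for every }\theta.\tag{6.1}$$

Fix $\theta$ and take $\phi=\vec\theta^\perp\cdot\nabla\varphi$ with $\varphi\in C_c^\infty(\Omega)$. Then $R\phi(\theta,\cdot)=0$, so (6.1) gives $\int f\,\vec\theta^\perp\cdot\nabla\varphi\,dx=0$. Since $\theta$ and $\varphi$ are arbitrary, $f$ is constant on $\Omega$. We may assume that $f=\mathbf 1$.

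The right side of (6.1) is now $\int R\phi(\theta,s)\,ds$. The functions $R\phi(\theta,\cdot)$ exhaust $C_c^\infty(I_\theta)$, as one sees from product functions on small rectangles and a partition of unity. Hence $(Hv_\theta)'=2$ on $I_\theta$ in the sense of distributions. By (A.1), the function $2\sqrt{(s-s_-)(s_+-s)}$, extended by 0, satisfies the same equation. Lemma A.2 then gives
$$v_\theta(s)=2\sqrt{(s-s_-)(s_+-s)}\qquad(s\in I_\theta).$$

Integrating in $s$ shows that the area of $K$ is $\pi(s_+-s_-)^2/4$. Thus $s_+-s_-$ is a constant $2\rho$. Taking first moments shows that the centroid $x_0$ of $K$ satisfies $x_0\cdot\vec\theta=(s_++s_-)/2$. The support function of $K$ is therefore $x_0\cdot\vec\theta+\rho$, and $K$ is a disk. □

### 6.2. Images of Bounded Contrast

For $\kappa\ge1$, let $f_\pm$ be the image on $D$ that equals $\kappa$ where $\pm x_1>0$ and equals 1 on the other half of $D$.

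**THEOREM 6.4.** *Let $K=D$ and $M_\kappa\equiv(1+\kappa)^2/4\kappa$.*

*(a) If $f\in\mathcal P$ and $\sup_Df\le\kappa\inf_Df$, then $E(D,f)\le M_\kappa$. Equality holds for $f=f_\pm$.*

*(b) For every $M<M_\kappa$, there is a $\phi\in C_c^\infty(\Omega)$ such that every $\psi$ unbiased for $\phi$ satisfies $\|\psi\|_f^2>MV_*(\phi,f)$ at $f=f_+$ or at $f=f_-$.*

*Proof.* (a) Scale $f$ so that $W\equiv Rf/R\mathbf 1$ takes values in $[1,\kappa]$. Let $\psi=F\phi$, and let $\nu$ be the probability measure on $C$ proportional to $\psi^2R\mathbf 1\,dl$. By proposition 6.1, there are $h_k\in L^\infty(D)$ with $Rh_k/R\mathbf 1\to\psi$ in $L^2(C,R\mathbf 1)$. Using them in (1.1) gives
$$V_*(\phi,f)\ge\frac{\|\psi\|_{\mathbf 1}^2}{\int W^{-1}d\nu},\qquad\text{while}\qquad V(\phi,f)=\|\psi\|_{\mathbf 1}^2\int W\,d\nu .$$
Since $W+\kappa/W\le1+\kappa$,
$$\frac V{V_*}\le\int W\,d\nu\int W^{-1}d\nu\le\frac1{4\kappa}\Big(\int(W+\kappa/W)\,d\nu\Big)^2\le M_\kappa .$$

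Now let $f=f_+$ and $p=(0,-1)$. The continuity assumption of §3 holds. Every nonvertical chord at $p$ lies in one half of $D$, so $m_{p,f}$ equals 2 on one half-line and $2\kappa$ on the other. Corollary 3.3 with $\lambda=0$ gives $E(D,f_+)\ge M_\kappa$. The case of $f_-$ follows by reflection.

(b) Suppose $V(\phi,f_+)\le MV_*(\phi,f_+)$ for all $\phi$ that are even or odd in $x_1$. By lemma 3.1, (3.1) holds at $p$ for real $a$. Since $m_{p,f_+}$ is bounded, it extends to all real $a\in L^2(0,\infty)$ and complex $b\in L^2(-\infty,0)$. These include the functions used in corollary 3.3, so $M\ge M_\kappa$. This is a contradiction.

Hence some even or odd $\phi$ satisfies $V(\phi,f_+)>MV_*(\phi,f_+)$. By reflection, $V$ and $V_*$ take the same values at $f_-$ as at $f_+$. If $\psi$ is unbiased for $\phi$, then proposition 6.1 gives
$$\|\psi\|_{f_+}^2+\|\psi\|_{f_-}^2=(1+\kappa)\|\psi\|_{\mathbf 1}^2\ge(1+\kappa)\|F\phi\|_{\mathbf 1}^2=2V(\phi,f_+).$$
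One of the two terms on the left is therefore greater than $MV_*(\phi,f_\pm)$. □

**REMARK 6.5.** In the model of [8], $f$ has unit mass and exactly $n$ lines are observed. The normalized variances are then $V-\Phi(f)^2$ and $V_*-\Phi(f)^2$. Their difference is unchanged, so theorem 6.3 holds in that model.

Theorem 6.4 holds there as well. For the upper bound, apply the proof to $F\phi-\Phi(f)$, which lies in $\mathcal M_{\mathbf 1}$ and is unbiased for $\phi-\Phi(f)$. For the lower bounds, subtracting $\Phi(f)^2$ from both variances can only increase their ratio.

Theorem 5.5 holds in that model when the supremum is restricted to functionals with $\Phi(f)=0$, for which the two models give the same variances. To see this, fix $\phi_0$ with $\int\phi_0f=1$ and write $\phi=(\phi-\Phi(f)\phi_0)+\Phi(f)\phi_0$. Both $V^{1/2}$ and $V_*^{1/2}$ are norms, and taking $h=f$ in (1.1) gives $\Phi(f)^2\le V_*$. A bound on $V/V_*$ for $\Phi(f)=0$ therefore implies a bound for all $\phi$.

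## 7. Discussion

On a disk, FB is a good choice for images of moderate contrast. Its variance exceeds the efficient variance by at most 12.5% at contrast 2, and by at most 56.25% at contrast 4. No fixed choice of unbiased linear estimators guarantees less. On a polygon, the variance ratio is unbounded even for a uniform tracer.

Unbounded ratios can only come from functionals whose supports approach $\partial K$. Indeed, let $\phi$ be supported in a fixed compact subset of $\Omega$, and let $\chi\in C_c^\infty(\Omega)$ equal 1 on that set. Take $h=\chi(-\Delta)^{1/2}\phi$ in (1.1), where $\Delta$ now denotes the Laplacian. The estimate $\|Rh\|_{L^2}\lesssim\|h\|_{H^{-1/2}}$ [11, thm. II.5.1] then gives $V_*\gtrsim\|(-\Delta)^{1/4}\phi\|_{L^2}^2\gtrsim V$, whatever the shape of $K$.

The results concern unbiased estimation from continuous data with an exactly known support. They also depend on the Poisson variance vanishing at the edge of the sinogram. If a constant background is added to $Rf$ on $C$, the argument of §3 applies with $m\asymp\langle y\rangle$. This weight has infinite Muckenhoupt constant, so the ratio is then unbounded even on the disk. We have not determined the exact value of $E$ for a general body satisfying the curvature condition.

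## Appendix. Supporting Mathematical Results

**THEOREM A.1.** *Let $w$ be a positive, locally integrable weight on $\mathbb R$.*

*(a)* (Hunt, Muckenhoupt, and Wheeden [7].) *There is an $M<\infty$ such that $\int|Hu|^2w\le M\int|u|^2w$ for all $u\in L^2(\mathbb R)$ if and only if $[w]<\infty$. The least such $M$ and the constant $[w]$ are each bounded in terms of the other.*

*(b)* (A consequence of the reverse Hölder inequality [3].) *If $[w]\le A$, then $[w^{1+\eta}]\le A'$ for some $\eta>0$ and $A'<\infty$ that depend only on $A$.*

Let $T_j$ be the Chebyshev polynomials of the first kind, so that $T_{j+1}'=(j+1)U_j$. For functions on $(-1,1)$ extended by 0, and for $|s|<1$ and $j\ge0$, we have the classical formulas [14, sec. 4.3]
$$H\big(\sqrt{1-t^2}\,U_j\big)(s)=T_{j+1}(s),\qquad H\Big(\frac{T_{j+1}}{\sqrt{1-t^2}}\Big)(s)=-U_j(s).\tag{A.1}$$

**LEMMA A.2.** *Let $e$ be a bounded function that vanishes outside a bounded interval $I$. If $He$ is constant on $I$, then $e=0$ almost everywhere.*

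*Proof.* We may take $I=(-1,1)$. The function $T_{j+1}/\sqrt{1-s^2}$ lies in $L^{3/2}$ and has integral 0, and $e$ lies in $L^3$. The antisymmetry of $H$ and (A.1) give
$$0=\int_IHe\,\frac{T_{j+1}}{\sqrt{1-s^2}}\,ds=\int_Ie\,U_j\,ds\qquad(j\ge0).$$
Thus $e$ is orthogonal to all polynomials. □
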